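# Statistical Parity at Each Group's Own Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris, Hicks and Mavroudis showed how to turn Hedge into an efficient contextual bandit algorithm with exact statistical parity on every trial. With $K$ actions, $T$ trials and a comparator of complexity at most $B_c$ on group $c$, their regret is $O(\sqrt{KT\sum_c B_c})$. Each group is thus charged for the whole horizon, however seldom it appears. We reduce the regret to $O(\sum_c\min\{T_c,\sqrt{KB_cT_c}\})$, where $T_c$ is the number of appearances of group $c$ and need not be known. This is optimal up to an absolute constant for all group sizes and all $B_c\ge 2\ln K$. Our algorithm also has a high-probability guarantee against adaptive adversaries. It makes two Hedge updates per trial, rather than one per group and context, and on trees its per-trial time is logarithmic in the numbers of groups and contexts. Finally, at the cost of a convex program per trial, we obtain a group-by-group bound from any adversarial contextual bandit algorithm under any convex constraints, including parity between overlapping groups.

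## 1 Introduction

A randomised decision rule has *statistical parity* [8] if every protected group receives the same distribution of decisions. More precisely, let each group $c$ have a distribution $\mu(c)$ over *contexts*. A policy $\pi$, which assigns action probabilities to each group and context, has statistical parity if for every action $a$ the quantity
$$\sum_x\mu(c,x)\pi(c,x,a)$$
is the same for all $c$.

Protected groups are often very unequal in size. Consider a service that must make its offers independent of nationality. Most of its users may come from a few countries, and some countries may supply no users at all. If each nationality were served by a separate learner, a rare one could add little to the total regret. Parity couples the learners, so uncertainty about a rare group now affects the decisions made for everyone. We ask whether this coupling has to cost anything.

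We work in the adversarial contextual bandit problem. The best result we know of is the SPEW algorithm of Pasteris, Hicks and Mavroudis [14], which runs one instance of Hedge [10] for each of $M$ groups and has exact parity on every trial. By their Theorem 4.1, its expected regret against a comparator with parity is
$$O\Big(\Big(\eta+\frac1\eta\sum_c\Phi_c\Big)\sqrt{KT}\Big),\tag{1}$$
where $\eta$ is a parameter and $\Phi_c$ is the relative entropy of the comparator to the prior on group $c$. Given bounds $\Phi_c\le B_c$, the best choice of $\eta$ yields $O(\sqrt{KT\sum_cB_c})$. This matches separate copies of Exp4 [2] that share one learning rate. Copies with their own learning rates can do much better.

We introduce SPADE (Statistical Parity via A Discounted Envelope). It uses the same subroutines as SPEW, has exact parity on every trial, and has expected regret
$$O\Big(\sum_c\min\big\{T_c,\sqrt{KB_cT_c}\big\}\Big)\tag{2}$$
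without knowing $T$ or the group sizes $T_c$. By the Cauchy–Schwarz inequality, (2) is never of larger order than $\sqrt{KT\sum_cB_c}$. For equal $B_c$ it is smaller by a factor of up to $\sqrt M$. For unequal $B_c$, two groups suffice for a polynomial gap in $T$: if $B_1=1$, $B_2=T$ and $T_2\le\sqrt T$, then (2) is $O(\sqrt{KT})$ whilst the earlier bound is vacuous. We show that (2) is optimal, and that SPEW fails to attain it whatever its learning rate.

SPADE improves on SPEW in three further respects.

- Its guarantee holds with high probability, for all comparators at once, against an adaptive adversary.
- With $N$ contexts, it makes two Hedge updates per trial where SPEW makes up to $MN$. On trees the per-trial time goes from $O(MNK)$ to $O(K^4\log N+K\log M)$.
- Its batch version avoids the factor $\sqrt K$ in the batch bound of [14].

The authors of [14] suggest that their method might extend to other gradient-based learners. We give a second construction that needs no gradients and treats the learner as a black box. It handles arbitrary convex constraints on the policy, and when the group sizes are known its regret is at most four times the sum of the unconstrained regret bounds.

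We now explain why one cannot simply give SPEW a learning rate $\eta(c)$ for each group. SPEW penalises disparity by updating groups other than the one being served. A rare group, which needs a large learning rate, may be penalised on all $T$ trials, and the analysis charges a variance term of order $\eta(c)$ each time. Projecting onto the parity constraints in a weighted entropy would avoid this, but such projections are what SPEW was designed to dispense with. Our remedy is to discount each group's action distribution by $1/(1+K\eta(c))$ before measuring disparity. The discount cancels the variance of the penalty, and we pay for it only on trials where group $c$ appears.

Appendix A discusses related work and the origins of our tools.

## 2 Notation

We write $[n]:=\{1,\dots,n\}$, and $\mathbb N$ for the positive integers. The probability distributions on a finite set $\mathcal B$ form the set $\Delta_{\mathcal B}$. The indicator of a predicate $P$ is $\mathbb 1[P]$, and $\mathrm{KL}$ denotes relative entropy. Omitting the last argument of a function gives a vector, so that $\langle\pi(c,x),\ell\rangle=\sum_a\pi(c,x,a)\ell(a)$. We take $0\cdot\infty=0$. Running times count arithmetic operations on real numbers.

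## 3 Problem Description

Let $\mathcal C$, $\mathcal X$ and $\mathcal A$ be finite sets of *groups*, *contexts* and *actions*, of sizes $M$, $N$ and $K\ge2$. Our contexts are the virtual contexts of [14]. A *policy* $\pi$ gives a distribution $\pi(c,x)\in\Delta_{\mathcal A}$ for each $(c,x)$. A *target* $\mu$ gives a distribution $\mu(c)\in\Delta_{\mathcal X}$ for each $c$. Let $\mathcal F(\mu)$ be the set of policies with statistical parity for $\mu$.

Each trial $t\in[T]$ has four steps.

1. The adversary chooses a target $\mu_t$, a pair $(c_t,x_t)$ and a loss vector $\ell_t\in[0,1]^{\mathcal A}$, and reveals $\mu_t$.
2. We implicitly choose a policy $\pi_t\in\mathcal F(\mu_t)$.
3. We observe $(c_t,x_t)$ and draw $a_t$ from $\pi_t(c_t,x_t)$.
4. We observe $\ell_t(a_t)$.

The adversary may use everything that happened on earlier trials, including our random draws. Let $T_c$ be the number of trials with $c_t=c$. The *regret* against a policy $\tilde\pi$ is the random variable
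$$R(\tilde\pi):=\sum_{t\in[T]}\big(\ell_t(a_t)-\langle\tilde\pi(c_t,x_t),\ell_t\rangle\big).$$

## 4 The Algorithm

### 4.1 Hedge

The set of *experts* is $\mathcal H:=\mathcal A^{\mathcal X}$. Each group $c$ has a prior $\vartheta(c)\in\Delta_{\mathcal H}$. On trial $t$ it also has a set $\mathcal G_t(c)$ of *relevant* contexts, which contains the support of $\mu_t(c)$, and contains $x_t$ if $c=c_t$.

An instance of Hedge for group $c$ implicitly holds a distribution $\vartheta'\in\Delta_{\mathcal H}$, initially $\vartheta(c)$. It offers two subroutines.

- QUERY$[c]$ returns $\sum_e\mathbb 1[e(x)=a]\vartheta'(e)$ for all $x\in\mathcal G_t(c)$ and $a\in\mathcal A$.
- UPDATE$[c](x,a,f)$ multiplies $\vartheta'(e)$ by $f\in(0,1]$ for every expert with $e(x)=a$, and then normalises.

The first is the QUERY of [14], and the second is a special case of the UPDATE of [14].

A *comparator* $\vartheta^*$ gives a distribution $\vartheta^*(c)\in\Delta_{\mathcal H}$ for each $c$. Its policy and its complexities are
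$$\tilde\pi(c,x,a):=\sum_{e\in\mathcal H}\mathbb 1[e(x)=a]\vartheta^*(c,e),\qquad \Phi_c:=\mathrm{KL}(\vartheta^*(c)\,\|\,\vartheta(c)).$$
It is *fair* if $\tilde\pi\in\bigcap_t\mathcal F(\mu_t)$.

### 4.2 Input and output

SPADE takes a *schedule*. This is a deterministic rule that computes learning rates $\eta_t(c)\in(0,\infty]$ from $c_1,\dots,c_{t-1}$. Group $c$ is *awake* on trial $t$ if $\eta_t(c)<\infty$, and *asleep* otherwise. Its *discount* is
$$s_t(c):=\frac1{1+K\eta_t(c)},$$
which is zero when it is asleep.

A *run* of $c$ is a maximal interval of trials on which $\eta_t(c)$ is finite and constant. Each run uses a fresh instance of Hedge. Let $S(c)$ be the sum, over the runs of $c$, of the reciprocal of the learning rate.

On trial $t$, SPADE implicitly outputs the policy
$$\pi_t(c,x,a):=q_t(a)+\frac{s_t(c)}{Z_t}\big(\xi_t(c,x,a)-\omega_t(c,a)\big),\tag{3}$$
whose ingredients are computed below.

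### 4.3 Pseudocode

For an asleep group, QUERY is understood to return uniform distributions and UPDATE to do nothing. Trial $t$ proceeds as follows.

1. Receive $\mu_t$. For each $c\in\mathcal C$ set $\xi_t(c)\leftarrow\text{QUERY}[c]$ and
$$\omega_t(c,a)\leftarrow\sum_{x\in\mathcal G_t(c)}\mu_t(c,x)\xi_t(c,x,a)\qquad\forall a\in\mathcal A.$$
2. For each $a\in\mathcal A$ set $m_t(a)\leftarrow\max_cs_t(c)\omega_t(c,a)$, and let $\kappa_t(a)$ be the first group attaining the maximum.
3. Set $\sigma_t\leftarrow\sum_am_t(a)$, then $Z_t\leftarrow\max\{1,\sigma_t\}$, then
$$q_t(a)\leftarrow\frac{m_t(a)+(Z_t-\sigma_t)/K}{Z_t}\qquad\forall a\in\mathcal A.$$
4. Receive $(c_t,x_t)$. Set $\theta_t\leftarrow s_t(c_t)/Z_t$ and $p_t\leftarrow\pi_t(c_t,x_t)$. Draw $a_t$ from $p_t$ and receive $\ell_t(a_t)$.
5. Call
$$\text{UPDATE}[c_t]\Big(x_t,\ a_t,\ \frac{p_t(a_t)}{p_t(a_t)+\eta_t(c_t)\theta_t\ell_t(a_t)}\Big).$$
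6. If $Z_t>1$, draw $b_t$ uniformly from $\mathcal A$, set $d_t\leftarrow\kappa_t(b_t)$, draw $y_t$ from $\mu_t(d_t)$, and call
$$\text{UPDATE}[d_t]\big(y_t,\ b_t,\ s_t(d_t)\big).$$

### 4.4 Description

The Hedge instances hold a *raw* policy $\xi_t$, under which group $c$ has action distribution $\omega_t(c)$. SPEW restores parity by raising these distributions to their pointwise maximum and rescaling. SPADE does this to the discounted vectors $s_t(c)\omega_t(c)$, whose pointwise maximum is the *envelope* $m_t$. Every group ends up with the action distribution $q_t$.

The resulting policy can be viewed as following the raw policy with probability $\theta_t$, and
$$1-\theta_t\le(1-s_t(c_t))+(Z_t-1).$$
The first term involves only the group being served. It has the same order as the usual variance term of Exp4.

Step 6 pays for the second term by penalising group $\kappa_t(a)$ for playing action $a$. Under this update, Hedge compares its own penalty, multiplied by $s_t(c)$, with the penalty of the comparator. No error accumulates with the number of updates. When $Z_t>1$, the discounted penalties of the raw policy sum over the groups to $Z_t$, whilst the penalties of a fair comparator sum to at most $1$.

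### 4.5 Performance

Our general guarantee is as follows.

**Theorem 4.1.** *For every schedule and every adversary, SPADE has $\pi_t\in\mathcal F(\mu_t)$ for all $t\in[T]$, and the following hold.*

*(a) For every comparator that is almost surely fair,*
$$\mathbb E[R(\tilde\pi)]\le\mathbb E\Big[\sum_{c}\Phi_cS(c)+3\sum_{t}\min\{1,K\eta_t(c_t)\}\Big].$$

*(b) Suppose that the schedule gives each group at most $\Lambda\in\mathbb N$ runs. Let $\delta\in(0,1)$ and $L:=\ln(4M\Lambda/\delta)$. With probability at least $1-\delta$, all fair comparators satisfy*
$$R(\tilde\pi)\le2\sum_{c}(\Phi_c+L)S(c)+3\sum_{t}\min\{1,K\eta_t(c_t)\}+\sqrt{\tfrac T2\ln\tfrac2\delta}.$$

*(c) The space required is that of $M$ instances of Hedge and their outputs. A trial makes at most $M$ calls to QUERY and two calls to UPDATE. If the targets and relevant sets are constant, and $\eta_{t+1}(c)=\eta_t(c)$ whenever $c\ne c_t$, then each trial after the first needs only three calls to QUERY, with $O(K\log M)$ time to maintain the envelope.*

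The constant schedule $\eta_t(c)=\eta/\sqrt{KT}$ turns (a) into $(3\eta+\sum_c\Phi_c/\eta)\sqrt{KT}$. So Theorem 4.1 contains the bound (1).

To obtain (2), choose $B_c\in\mathbb N$ for each group. Let $n_t(c)$ be the number of appearances of $c$ before trial $t$. The *counting schedule* is
$$\eta_t(c):=\begin{cases}\infty&\text{if }n_t(c)<KB_c,\\ 2^{-j}/K&\text{if }4^jKB_c\le n_t(c)<4^{j+1}KB_c\text{ for an integer }j\ge0.\end{cases}$$
It meets the condition on schedules in (c), and we may take $\Lambda=1+\lfloor\log_4T\rfloor$. Define
$$U_c:=\min\big\{T_c,\sqrt{KB_cT_c}\big\}.$$

**Corollary 4.2.** *Under the counting schedule, every comparator that is almost surely fair satisfies*
$$\mathbb E[R(\tilde\pi)]\le\sum_c\Big(12+\frac{2\Phi_c}{B_c}\Big)\mathbb E[U_c].$$
*Moreover, with probability at least $1-\delta$, all fair comparators satisfy*
$$R(\tilde\pi)\le\sum_c\Big(12+\frac{4(\Phi_c+L)}{B_c}\Big)U_c+\sqrt{\tfrac T2\ln\tfrac2\delta}.$$

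Both results are proved in Appendix B. The numbers $B_c$ are tuning parameters, as $\eta$ is in (1). The bounds concern the total regret, not the regret within each group separately.

When $\Phi_c\le B_c$ for all $c$, the expected regret is at most $14\sum_c\mathbb E[U_c]$. The single-group lower bound of Chase, Ito and Mehalel [5] implies that only the constant can be improved.

**Theorem 4.3.** *There is an absolute constant $k_0>0$ with the following property. For all $M$, $K\ge 2$ and integers $T_c\ge0$ and $B_c\ge2\ln K$, there are a context set, priors and a constant target for which every learner has*
$$\mathbb E[R(\tilde\pi)]\ge k_0\sum_cU_c$$
*against some adversary presenting each group $T_c$ times and some fair comparator with $\Phi_c\le B_c$ for all $c$.*

The next result shows that a better analysis of SPEW could not give (2).

**Proposition 4.4.** *Take $M\ge2$ groups, one context, two actions and uniform priors. Let $c_t=1$ and $\ell_t=(0,1)$ on every trial, and let $\tilde\pi$ always play the first action. Then SPADE, with the counting schedule and all $B_c=1$, has $\mathbb E[R(\tilde\pi)]\le19\sqrt T$. SPEW with Hedge learning rate $\hat\eta$ has*
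$$\mathbb E[R(\tilde\pi)]\ge\frac1{12}\min\Big\{T,\ \frac{M-1}{8\min\{1,\hat\eta\}}\Big\}.$$

For $M\le T$, the rate $\hat\eta\asymp\sqrt{M/T}$ that optimises (1) therefore gives SPEW regret $\Omega(\sqrt{MT})$. For $M>8T$, every rate gives it linear regret. Appendix E proves both lower bounds.

### 4.6 Other base algorithms and other constraints

We now drop both Hedge and the special form of the constraint. On trial $t$ the adversary reveals, in place of $\mu_t$, any non-empty closed convex set $\mathcal K_t$ of policies. We must choose $\pi_t\in\mathcal K_t$.

Partition the set of *instances* $\mathcal I:=\mathcal C\times\mathcal X$ into *cells*, for example by group. Write $i_t:=(c_t,x_t)$, and let $T_\gamma$ be the number of trials with $i_t$ in the cell $\gamma$.

A *base algorithm* for $\gamma$ holds a policy $\xi$ on $\gamma$ that is determined by its past *rounds*. In a round, an adversary picks $i\in\gamma$ and $\ell\in[0,1]^{\mathcal A}$, an action $b$ is drawn from $\xi(i)$, and the algorithm is told $(i,b,\ell(b))$. Let $\Pi_\gamma$ be a class of policies on $\gamma$. We assume that for each horizon $n$ we have a base algorithm and a known number $V_\gamma(n)\ge0$ such that
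$$\mathbb E\Big[\sum_{n\text{ rounds}}\langle\xi(i)-\tilde\pi(i),\ell\rangle\Big]\le V_\gamma(n)$$
for every $\tilde\pi\in\Pi_\gamma$ and every adaptive adversary.

**Theorem 4.5.** *There are learners that choose $\pi_t\in\mathcal K_t$ on every trial and have the following guarantees. Let $\tilde\pi$ be any policy that almost surely lies in $\bigcap_t\mathcal K_t$ and whose restriction to each cell $\gamma$ lies in $\Pi_\gamma$.*

*(a) Given any numbers $n_\gamma\in\mathbb N$,*
$$\mathbb E[R(\tilde\pi)]\le2\sum_\gamma\Big(1+\frac{\mathbb E[T_\gamma]}{n_\gamma}\Big)V_\gamma(n_\gamma).$$

*(b) Given no information about the numbers $T_\gamma$,*
$$\mathbb E[R(\tilde\pi)]\le\mathbb E\Big[\sum_{\gamma:\,T_\gamma\ge1}\Big(2+4\sum_{j\ge0:\,2^j\le T_\gamma}V_\gamma(2^j)\Big)\Big].$$

*Each trial reads the base policies, solves one bilinear game, and plays at most one round of one base algorithm. If $\mathcal K_t$ is given by linear inequalities, the game is a linear program of polynomial size.*

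The proof is in Appendix F.

## 5 Examples

We give three applications, with details in Appendix D.

### 5.1 Trees with a known distribution

Suppose that the target $\mu$ is constant and known, and that $\mathcal X$ is the vertex set of a tree with $N\ge2$ vertices and edge set $\mathcal E$. For a policy $\tilde\pi$ define
$$\Psi_c:=\sum_{(u,v)\in\mathcal E}\|\tilde\pi(c,u)-\tilde\pi(c,v)\|_1.$$

**Theorem 5.1.** *There is an instance of SPADE for which Corollary 4.2 holds for the policies $\tilde\pi\in\mathcal F(\mu)$, with $\Phi_c$ replaced by $1+\ln K+\Psi_c\ln(NK)$. After $O(MNK^4)$ preprocessing, it takes $O(K^4\log N+K\log M)$ time per trial and $O(MNK^3)$ space.*

Theorem 5.1 of [14] takes $O(MNK)$ time per trial and $O(MNK)$ space. For fixed $K$ we obtain an exponential reduction in time with the same order of space.

### 5.2 Overlapping groups

Suppose we are given several populations, each a distribution $\nu$ on $\mathcal I$. Their supports may overlap, as they do when parity is required for sex and for ethnicity at once. The requirement that $\sum_i\nu(i)\pi(i)$ be the same for every $\nu$ is linear in $\pi$. So is the requirement that the policy ignore the protected characteristic.

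**Theorem 5.2.** *Fix a prior on $\mathcal A^{\mathcal I}$ and a number $B>0$. Any such constraints can be satisfied exactly on every trial, with expected regret at most $8\sqrt{3KBT}$ against every feasible mixture of experts whose relative entropy to the prior is at most $B$.*

The bound depends neither on the number of populations nor on how they overlap.

### 5.3 Unstructured contexts

With uniform priors, (1) gives regret $O(\sqrt{KMNT\ln K})$ against all fair policies. Let $T_{c,x}$ be the number of trials with $(c_t,x_t)=(c,x)$.

**Theorem 5.3.** *Exact statistical parity can be maintained on every trial, with expected regret*
$$O\Big(\mathbb E\sum_{c,x}\sqrt{KT_{c,x}}\Big)\subseteq O\big(\sqrt{KMNT}\big)$$
*against every policy that almost surely lies in $\bigcap_t\mathcal F(\mu_t)$.*

## 6 Batch Classification

Suppose we have a known target $\mu$ and $T$ i.i.d. labelled examples, in which group $c$ has probability $\varrho_c$. Let $\ell_t$ be the zero-one loss of example $t$. Since the whole of $\ell_t$ is now visible, the two sampled updates can be replaced by deterministic ones. We output the average policy $\bar\pi:=\frac1T\sum_t\pi_t$.

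**Theorem 6.1.** *For any numbers $B_c\in\mathbb N$, the full-information version of SPADE gives $\bar\pi\in\mathcal F(\mu)$. The expected error rate of $\bar\pi$ exceeds that of any fair comparator by at most*
$$\sum_c\Big(12+\frac{2\Phi_c}{B_c}\Big)\min\Big\{\varrho_c,\sqrt{\frac{B_c\varrho_c}T}\Big\}.$$
*With one constant learning rate $\eta$, the excess is instead at most $3\eta+\sum_c\Phi_c/(\eta T)$.*

With $\eta$ tuned, the last bound is $O(\sqrt{\sum_c\Phi_c/T})$. The corresponding bound of [14] is $\tilde O(\sqrt{K\sum_c\Phi_c/T})$. That work also tunes the rate automatically, which we do not pursue.

## A Literature Review

The closest work is [14]. From it we take the problem, the Hedge interface, the idea of repairing a raw policy by raising action distributions to a common maximum, and the idea of penalising the groups that attain this maximum. The discount, and the resulting separation of the groups' learning rates, are to our knowledge new.

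Among other works on fairness, [1] reduces fair batch classification to cost-sensitive classification, and [3] enforces approximate group fairness on each round of a stochastic problem with partial feedback. The recent paper [16] enforces individual fairness on each round of a stochastic linear bandit. Reductions such as [15] handle constraints in contextual bandits by bounding their cumulative violation, whereas we permit none.

Several of our tools are borrowed. Giving different coordinates different learning rates is the idea of multi-scale online learning [4], and the counting schedule is a doubling trick. Step 5 and its concentration argument are a variant of implicit exploration as analysed in [13]. Sampling a multiplicative update, as in step 6, goes back at least to [11]. Our implementation for trees combines depth-first linearisation [12], which also appears in the earlier version of [14], with logarithmic-time inference [7] and the expectation semiring [9].

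Theorem 4.5 builds on the reduction of Cutkosky and Orabona [6], who project the output of a full-information learner onto the feasible set and penalise it by its distance to that set. We work with bandit feedback and deliver the penalty as a simulated round. We also shift the distance by a separate tolerance for each cell, which is what makes the bound split over the cells.

## B Algorithm and Analysis

This appendix proves Theorem 4.1 and Corollary 4.2. The proofs of the lemmas are collected in Appendix C.

### B.1 Fundamental Definitions

Let $\mathbb E_t$ denote expectation given all earlier trials and the adversary's choices on trial $t$. Under $\mathbb E_t$, the only random objects of the trial are $a_t$ and $(b_t,y_t)$, and these two are independent.

For an awake group $c$, let $\vartheta_t(c)$ be the distribution held by its Hedge instance at the start of trial $t$. Thus $\xi_t(c,x,a)=\sum_e\mathbb 1[e(x)=a]\vartheta_t(c,e)$, which we take as the definition of $\xi_t$ at irrelevant contexts too. Let $F_t(c,e)\in(0,1]$ be the product of the factors applied to expert $e$ in this instance during the trial.

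The *instantaneous regret* against a comparator is
$$r_t:=\langle\pi_t(c_t,x_t)-\tilde\pi(c_t,x_t),\ell_t\rangle.$$

### B.2 Computing the Policy

**Lemma B.1.** *We have $\pi_t\in\mathcal F(\mu_t)$, and $p_t(a)\ge\theta_t\xi_t(c_t,x_t,a)$ for all $a\in\mathcal A$.*

### B.3 Hedge Update

For an awake group $c$, define the *penalty* and the *charge* of an expert $e$ by
$$u_t(c,e):=\mathbb 1[Z_t>1]\sum_x\mu_t(c,x)\,\mathbb 1[\kappa_t(e(x))=c]\ \in[0,1],$$
$$h_t(c,e):=\mathbb 1[c=c_t]\,\theta_t\ell_t(e(x_t))+u_t(c,e).$$
Define also
$$g_t(c):=\mathbb 1[c=c_t]\,\theta_t\big(\langle\xi_t(c,x_t),\ell_t\rangle-(K+1)\eta_t(c)\big)+s_t(c)\langle\vartheta_t(c),u_t(c)\rangle.$$

The next lemma is the central step. Note that $g_t(c)$ has no variance term unless $c=c_t$.

**Lemma B.2.** *For every awake group $c$ and every expert $e$,*
$$\mathbb E_t\big[1/F_t(c,e)\big]\le\exp\big(\eta_t(c)h_t(c,e)\big),\qquad\mathbb E_t\big[\langle\vartheta_t(c),F_t(c)\rangle\big]\le\exp\big(-\eta_t(c)g_t(c)\big).$$

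Given a comparator, let $G_t(c):=g_t(c)-\langle\vartheta^*(c),h_t(c)\rangle$ if $c$ is awake, and $G_t(c):=0$ otherwise.

**Lemma B.3.** *If $\tilde\pi\in\mathcal F(\mu_t)$, then*
$$r_t\le\sum_cG_t(c)+3\min\{1,K\eta_t(c_t)\}.$$

### B.4 Regret Bound

Lemma B.2 controls the sums of $G_t(c)$, both in expectation and with high probability.

**Lemma B.4.** *For every comparator and every group $c$, we have $\mathbb E[\sum_tG_t(c)]\le\mathbb E[\Phi_cS(c)]$.*

**Lemma B.5.** *With probability at least $1-\delta/2$, all comparators and all groups $c$ satisfy $\sum_tG_t(c)\le2(\Phi_c+L)S(c)$.*

We can now prove Theorem 4.1. Parity is given by Lemma B.1. The difference
$$R(\tilde\pi)-\sum_tr_t=\sum_t\big(\ell_t(a_t)-\langle p_t,\ell_t\rangle\big)$$
does not depend on the comparator. It is a sum of martingale differences, each confined to a predictable interval of length one. So it has mean zero, and by the Azuma–Hoeffding inequality it is at most $\sqrt{(T/2)\ln(2/\delta)}$ with probability at least $1-\delta/2$. Summing Lemma B.3 over the trials, we obtain (a) from Lemma B.4 and (b) from Lemma B.5.

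The general claims of (c) can be read from the pseudocode. Under its additional assumptions, the vector $s_t(c)\omega_t(c)$ can change between trials $t-1$ and $t$ only for $c\in\{c_{t-1},d_{t-1}\}$. It is therefore enough to query these groups and $c_t$. We maintain $m_t$ and $\kappa_t$ with one heap per action, at a cost of $O(K\log M)$ per trial. This completes the proof.

Corollary 4.2 follows on substituting the last lemma into (a) and (b).

**Lemma B.6.** *Under the counting schedule, every group $c$ satisfies*
$$S(c)\le\frac{2U_c}{B_c},\qquad\sum_{t:\,c_t=c}\min\{1,K\eta_t(c)\}\le4U_c.$$

## C Proofs of Lemmas

### C.1 Lemma B.1

The entries of $q_t$ sum to one, and
$$q_t(a)\ge m_t(a)/Z_t\ge s_t(c)\omega_t(c,a)/Z_t$$
for every $c$. By (3), it follows that $\pi_t(c,x,a)\ge s_t(c)\xi_t(c,x,a)/Z_t\ge0$. This includes the second claim.

Both $\xi_t(c,x)$ and $\omega_t(c)$ sum to one, so $\pi_t(c,x)$ does too. Finally, averaging (3) over $x$ drawn from $\mu_t(c)$ gives $q_t(a)$, which does not depend on $c$. ∎

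### C.2 Lemma B.2

We suppress $t$ and $c$ where possible. Write $F=F'F''$, where $F'$ comes from step 5 and $F''$ from step 6. These are independent under $\mathbb E_t$.

Step 6 affects expert $e$ of group $c$ exactly when $Z_t>1$, $\kappa_t(b_t)=c$ and $e(y_t)=b_t$. This event has probability $u(e)/K$, and on it $F''(e)=s$. Since $1/s-1=K\eta$ and $1-s=K\eta s$, we have
$$\mathbb E_t[1/F''(e)]=1+\eta u(e),\qquad\mathbb E_t[F''(e)]=1-\eta su(e).\tag{4}$$
If $c\ne c_t$ then $F'=1$, and both claims follow from (4) and $1+z\le\exp(z)$.

Now let $c=c_t$. Write $\xi(a):=\xi_t(c,x_t,a)$ and $z(a):=\eta\theta\ell(a)$. Define
$$\alpha(a):=\frac{p(a)z(a)}{p(a)+z(a)},$$
with $\alpha(a):=0$ if $p(a)=0$. Note that $0\le\alpha(a)\le\eta\theta$. For an expert with $e(x_t)=a$, the factor $F'(e)$ equals $p(a)/(p(a)+z(a))$ with probability $p(a)$, and equals one otherwise. Hence
$$\mathbb E_t[1/F'(e)]\le1+z(a),\qquad\mathbb E_t[F'(e)]=1-\alpha(a).\tag{5}$$
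Multiplying the first parts of (4) and (5) proves the first claim.

For the second claim, suppose that $\xi(a)>0$. Then $p(a)\ge\theta\xi(a)>0$ by Lemma B.1, so
$$\xi(a)\alpha(a)\ge\xi(a)z(a)-\frac{\xi(a)z(a)^2}{p(a)}\ge\xi(a)z(a)-\eta^2\theta.$$
Summing over these actions gives $\langle\xi,\alpha\rangle\ge\eta\theta(\langle\xi,\ell\rangle-K\eta)$. Using $\alpha\le\eta\theta$ and $su\le1$ to bound the cross term, we obtain
$$\begin{aligned}\mathbb E_t[\langle\vartheta_t(c),F\rangle]&=\sum_e\vartheta_t(c,e)\big(1-\alpha(e(x_t))\big)\big(1-\eta su(e)\big)\\&\le1-\langle\xi,\alpha\rangle-\eta s\langle\vartheta_t(c),u\rangle+\eta^2\theta\\&\le1-\eta g_t(c)\ \le\ \exp(-\eta g_t(c)).\end{aligned}$$
∎

### C.3 Lemma B.3

We first show that
$$\sum_{c\text{ awake}}\Big(s_t(c)\langle\vartheta_t(c),u_t(c)\rangle-\langle\vartheta^*(c),u_t(c)\rangle\Big)\ge Z_t-1.\tag{6}$$
Both sides vanish if $Z_t=1$, so suppose that $Z_t>1$. For an awake group $c$,
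$$s_t(c)\langle\vartheta_t(c),u_t(c)\rangle=\sum_{a:\,\kappa_t(a)=c}s_t(c)\omega_t(c,a)=\sum_{a:\,\kappa_t(a)=c}m_t(a).$$
Since $m_t(a)=0$ whenever $\kappa_t(a)$ is asleep, these terms sum to $\sigma_t=Z_t$.

Because $\tilde\pi\in\mathcal F(\mu_t)$, the distribution $\tilde q:=\sum_x\mu_t(c,x)\tilde\pi(c,x)$ is the same for all $c$. The terms $\langle\vartheta^*(c),u_t(c)\rangle=\sum_{a:\,\kappa_t(a)=c}\tilde q(a)$ therefore sum to at most one. This proves (6).

If $c_t$ is asleep, then $\sum_cG_t(c)\ge0$ by (6), and the lemma holds because $r_t\le1$.

Otherwise, write $s:=s_t(c_t)$, $\eta:=\eta_t(c_t)$ and $r':=\langle\xi_t(c_t,x_t)-\tilde\pi(c_t,x_t),\ell_t\rangle$. By Lemma B.1, the vector $p_t-\theta_t\xi_t(c_t,x_t)$ is non-negative and has total mass $1-\theta_t$. Since the losses lie in $[0,1]$,
$$r_t\le\theta_tr'+1-\theta_t\le\theta_tr'+(1-s)+(Z_t-1),$$
where the last step uses $1-\theta_t=(1-s)+s(Z_t-1)/Z_t$. On the other hand, (6) gives
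$$\sum_cG_t(c)\ge\theta_tr'-\theta_t(K+1)\eta+(Z_t-1).$$
We have $\theta_t(K+1)\eta\le2K\eta s=2(1-s)$. So $r_t\le\sum_cG_t(c)+3(1-s)$, and it remains to note that $1-s\le\min\{1,K\eta\}$. ∎

### C.4 Lemma B.4

We may assume that $\Phi_c<\infty$. Otherwise the right-hand side is infinite, unless $c$ is almost surely never awake, in which case both sides vanish.

When $c$ is awake, let $D_t$ and $D_t^+$ be the relative entropies of $\vartheta^*(c)$ to the Hedge distribution before and after the updates of trial $t$. Then
$$D_t^+-D_t=\sum_e\vartheta^*(c,e)\ln\frac1{F_t(c,e)}+\ln\langle\vartheta_t(c),F_t(c)\rangle.$$
Both terms are bounded in absolute value by $\sum_e1/F_t(c,e)$. They are thus integrable by Lemma B.2, since a schedule takes finitely many values. Jensen's inequality and Lemma B.2 now give
$$\mathbb E_t[D_t^+-D_t]\le-\eta_t(c)G_t(c).$$
Hence $\mathbb E[\sum_tG_t(c)]$ is at most the expected sum of $(D_t-D_t^+)/\eta_t(c)$ over the trials on which $c$ is awake. On a run with learning rate $\eta$, this sum telescopes to at most $\Phi_c/\eta$. ∎

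### C.5 Lemma B.5

Fix a group $c$ and $j\in[\Lambda]$. Let $I$ be the $j$-th run of $c$, or the empty set if there is no such run. Whether $t\in I$ is determined before trial $t$. Define
$$X:=\prod_{t\in I}\exp\big(\eta_t(c)g_t(c)\big)\langle\vartheta_t(c),F_t(c)\rangle,\qquad Y:=\sum_e\vartheta(c,e)\prod_{t\in I}\frac{\exp(-\eta_t(c)h_t(c,e))}{F_t(c,e)}.$$
By Lemma B.2 and the tower rule, $\mathbb E[X]\le1$ and $\mathbb E[Y]\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all $2M\Lambda$ of these variables are at most $\exp(L)$. Suppose that this happens.

Take a run $I$ of $c$ with learning rate $\eta$, and let $P(e):=\prod_{t\in I}F_t(c,e)$. The normalising constants of Hedge telescope, so
$$X=\sum_e\vartheta(c,e)P(e)\exp\Big(\eta\sum_{t\in I}g_t(c)\Big).$$
For every comparator and every $f:\mathcal H\to\mathbb R$, Jensen's inequality gives
$$\langle\vartheta^*(c),f\rangle\le\Phi_c+\ln\sum_e\vartheta(c,e)\exp(f(e)).$$
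Applying this to the expressions for $X$ and $Y$, we obtain
$$\eta\sum_{t\in I}g_t(c)+\langle\vartheta^*(c),\ln P\rangle\le\Phi_c+L,$$
$$-\eta\sum_{t\in I}\langle\vartheta^*(c),h_t(c)\rangle-\langle\vartheta^*(c),\ln P\rangle\le\Phi_c+L.$$
Adding these gives $\sum_{t\in I}G_t(c)\le2(\Phi_c+L)/\eta$. Summing over the runs of $c$ completes the proof. ∎

### C.6 Lemma B.6

If $c$ is never awake then $S(c)=0$. Otherwise, let $j$ be the largest index used by its schedule. Then $4^jKB_c\le T_c$, so $U_c=\sqrt{KB_cT_c}$ and
$$S(c)\le K(1+2+\dots+2^j)\le2K\sqrt{\frac{T_c}{KB_c}}=\frac{2U_c}{B_c}.$$

Next, let trial $t$ be the $i$-th appearance of $c$, so that $n_t(c)=i-1$. If $c$ is asleep then $i\le KB_c$. If $K\eta_t(c)=2^{-j}$ then $i\le4^{j+1}KB_c$. In both cases
$$\min\{1,K\eta_t(c)\}\le2\sqrt{KB_c/i}.$$
The sum over $i\le T_c$ is thus at most $4\sqrt{KB_cT_c}$. It is also at most $T_c$. ∎

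## D Details of Examples

### D.1 Trees with a known distribution

Number the vertices $1,\dots,N$ in depth-first preorder. Let $P(a',a):=1-1/N$ if $a'=a$, and $P(a',a):=1/(N(K-1))$ otherwise. Give every group the prior
$$\vartheta(c,e):=\frac1K\prod_{i=2}^NP(e(i-1),e(i)),$$
and use the counting schedule.

We first bound the complexity of a policy $\tilde\pi$. Together, the tree paths between consecutively numbered vertices cross each edge at most twice. By the triangle inequality,
$$\sum_{i=2}^N\|\tilde\pi(c,i)-\tilde\pi(c,i-1)\|_1\le2\Psi_c.$$
As in Lemma D.1 of [14], let $\vartheta^*(c)$ be the Markov chain with marginals $\tilde\pi(c,i)$ whose consecutive values are maximally coupled. Its expected number of changes of action is half the sum above, and so is at most $\Psi_c$.

Since $(1-1/N)^{N-1}\ge\exp(-1)$, an expert with $k$ changes has $-\ln\vartheta(c,e)\le1+\ln K+k\ln(NK)$. Hence
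$$\Phi_c\le-\sum_e\vartheta^*(c,e)\ln\vartheta(c,e)\le1+\ln K+\Psi_c\ln(NK).$$

We now describe the implementation for a group $c$. SPADE needs only the vector $\omega_t(c)$ and, when $c=c_t$, the vector $\xi_t(c,x_t)$. Make $\mathbb R\times\mathbb R^{\mathcal A}$ into a commutative ring, with componentwise addition and with multiplication
$$(z,v)(z',v'):=(zz',\,zv'+z'v).$$
Each ring operation takes $O(K)$ time. Let $w(i,a)$ be the product of the factors passed to UPDATE at $(i,a)$ during the current run, and let $\mathbf 1_a$ be the unit vector at $a$. Define $K\times K$ matrices over this ring by
$$Q_i(a',a):=P(a',a)\,w(i,a)\,\big(1,\ \mu(c,i)\mathbf 1_a\big).$$
The columns of $P$ sum to one. So the sum of all entries of $Q_1\cdots Q_N$ is
$$K\sum_e\vartheta(c,e)\Big(\prod_iw(i,e(i))\Big)\Big(1,\ \sum_i\mu(c,i)\mathbf 1_{e(i)}\Big).$$
Dividing its second component by its first gives $\omega_t(c)$.

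Store the matrices $Q_i$ at the leaves of a balanced binary tree, and store at each internal node the product of its children. Building this structure takes $O(NK^4)$ time and $O(NK^3)$ space. It supports the required operations as follows.

- An UPDATE changes one leaf and its ancestors, in $O(K^4\log N)$ time.
- To find $\xi_t(c,x)$, temporarily add one to $\mu(c,x)$ in its leaf. The root then yields $\omega_t(c)+\xi_t(c,x)$.
- To start a run in constant time, let each node keep its initial value, and a current value stamped with a run number. A node with an old stamp is read as its initial value. This is correct because changing a leaf restamps all its ancestors.

The context $y_t$ is drawn by binary search in precomputed cumulative sums of $\mu(d_t)$. With the heaps of Appendix B.4, a trial thus takes $O(K^4\log N+K\log M)$ time. ∎

### D.2 Overlapping groups

Use a single cell. As its base algorithm for horizon $n$, take SPADE with one group, context set $\mathcal I$, any constant target, and learning rate $\sqrt{B/(3Kn)}$. With one group we always have $Z_t=1$, so step 6 is skipped and the policy is determined by the past rounds. Every comparator is fair, so Theorem 4.1(a) gives $V(n)=2\sqrt{3KBn}$. Now apply Theorem 4.5(a) with $n=T$. ∎

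### D.3 Unstructured contexts

Make each instance a cell and let $\mathcal K_t:=\mathcal F(\mu_t)$. As the base algorithm use Tsallis-INF. Over $n$ rounds of a $K$-armed bandit with an adaptive adversary, its expected regret against any fixed action, and hence any fixed distribution on actions, is $O(\sqrt{Kn})$ [17]. The sums in Theorem 4.5(b) are then geometric, which gives the first bound. The second follows from the Cauchy–Schwarz inequality. ∎

### D.4 Batch classification

The full-information version uses the discount $s_t(c):=1/(1+\eta_t(c))$. In place of steps 5 and 6, it multiplies the weights of each awake group by
$$F_t(c,e):=\exp\big(-\eta_t(c)h_t(c,e)\big).$$
This factorises over the relevant contexts, so it can be carried out by calls to UPDATE. Lemma B.1 is unaffected.

We claim that Lemma B.2 holds with $K+1$ replaced by $2$ in the definition of $g_t$. Its first inequality is now an equality. For the second, use the notation of Appendix C.2. By convexity and $\exp(-\eta)\le1/(1+\eta)$,
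$$\exp(-\eta u(e))\le1-(1-\exp(-\eta))u(e)\le1-\eta su(e).$$
Also $\exp(-z(a))\le1-\alpha(a)$, where now $\alpha(a):=z(a)/(1+z(a))$. This satisfies $z(a)-\eta^2\theta\le\alpha(a)\le\eta\theta$, so that $\langle\xi,\alpha\rangle\ge\eta\theta(\langle\xi,\ell\rangle-\eta)$. The last display of Appendix C.2, with its equality replaced by an inequality, proves the claim.

In Appendix C.3 the variance term becomes $2\theta_t\eta\le2\eta s=2(1-s)$, and $1-s\le\min\{1,\eta\}$. The proofs of Lemmas B.4 and B.6 do not use $K\ge2$. So Theorem 4.1(a) and the first part of Corollary 4.2 hold with $K$ replaced by $1$, both in the bounds and in the counting schedule.

The set $\mathcal F(\mu)$ is convex, so it contains $\bar\pi$. Since $\pi_t$ is independent of example $t$, the expected excess error of $\bar\pi$ is $\mathbb E[R(\tilde\pi)]/T$. Finally, by concavity,
$$\mathbb E\big[\min\{T_c,\sqrt{B_cT_c}\}\big]\le\min\{\varrho_cT,\sqrt{B_c\varrho_cT}\}.$$
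This proves Theorem 6.1. ∎

## E Lower Bounds

### E.1 Theorem 4.3

In the bandit problem with expert advice, each of $n$ experts recommends an action before the learner acts. Let $r(n,\tau)$ be the minimax value, over $\tau$ rounds and against adaptive adversaries, of the largest expected regret to a fixed expert. The main theorem of [5] gives an absolute constant $k_1>0$ such that
$$r(n,\tau)\ge k_1\sqrt{K\tau\ln(n/K)}\qquad\text{whenever }n\ge2K\text{ and }\tau\ge K\ln(n/K).$$

Let $n_c:=\lfloor\exp(B_c)\rfloor$. Then $n_c\ge K^2\ge2K$ and $\ln n_c\ge B_c-\ln2\ge B_c/2$. It follows that $B_c/4\le\ln(n_c/K)\le B_c$. Hence $r(n_c,\tau)\ge\frac{k_1}2\sqrt{KB_c\tau}$ for all $\tau\ge KB_c$.

If $1\le\tau<KB_c$, let $k:=\lceil KB_c/\tau\rceil\le2KB_c/\tau$. Restarting a learner every $\tau$ rounds shows that $r(n_c,k\tau)\le k\,r(n_c,\tau)$. Therefore
$$r(n_c,\tau)\ge\frac{k_1}2\sqrt{KB_c\tau/k}\ge\frac{k_1\tau}{2\sqrt2}.$$
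In both cases $r(n_c,T_c)>k_1U_c/3$, provided that $T_c\ge1$.

Now let $n:=\max_cn_c$ and $\mathcal X:=\mathcal A^{n}$, and define experts $e_j(x):=x_j$. Let $\vartheta(c)$ be uniform on $e_1,\dots,e_{n_c}$, and let each $\mu(c)$ be uniform on $\mathcal X$. Under this target, every $e_j$ has a uniform action distribution. So any choice of one such expert per group, taken from the support of its prior, is a fair comparator with $\Phi_c=\ln n_c\le B_c$.

Present the groups in consecutive blocks of lengths $T_c$, using the context to encode the experts' advice. Once the adversaries for the earlier blocks are fixed, the learner acts on the block of $c$ as a randomised algorithm for bandits with expert advice. Some adversary and some expert therefore give it expected regret at least $k_1U_c/3$ on this block. Choosing these block by block proves the theorem with $k_0=k_1/3$. ∎

### E.2 Proposition 4.4

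The comparator has $\Phi_c=\ln2$ for every $c$, and only group $1$ appears. Corollary 4.2 bounds the expected regret of SPADE by $(12+2\ln2)\sqrt{2T}\le19\sqrt T$.

With one context and two actions, SPEW has the following two properties, which can be read from its pseudocode [14, Section 4.3].

- It plays action $a$ with probability at least $\max_c\xi_t(c,a)/(1+\beta_t)$. Here $\xi_t$ is its raw policy and $\beta_t\le2$ is its measure of disparity.
- On each trial it changes at most four Hedge instances other than that of $c_t$. Each of these receives losses in $[-1,1]$, so its log-odds move by at most $2\hat\eta$.

Let $\bar\eta:=\min\{1,\hat\eta\}$, and suppose that $t-1\le(M-1)/(8\bar\eta)$. Then some group $c\ne1$ has been changed at most $4(t-1)/(M-1)\le1/(2\bar\eta)$ times before trial $t$. If $\hat\eta\ge1$, it has not been changed at all. Otherwise its log-odds have moved by at most one. In both cases $\xi_t(c,2)\ge1/(1+\exp(1))>1/4$.

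So SPEW has expected loss at least $1/12$ on each such trial, whilst the comparator never incurs any loss. There are at least $\min\{T,(M-1)/(8\bar\eta)\}$ such trials. ∎

## F The General Reduction

This appendix proves Theorem 4.5.

### F.1 The Learner

Each cell passes through *phases*, and each phase has a horizon $n$. For (a), cell $\gamma$ has one phase, with horizon $n_\gamma$. For (b), a cell is asleep until it has appeared once. It is then in a phase of horizon $2^j$ whilst its number of earlier appearances lies in $[2^j,2^{j+1})$.

A fresh copy of the base algorithm for horizon $n$ is started at the beginning of a phase, and again whenever the current copy has played $n$ rounds. On trial $t$, an instance $i$ of the cell has *tolerance* $\epsilon_t(i):=V_\gamma(n)/n$. An asleep cell has tolerance one, holds the uniform policy, and discards any round it is given. Let $\xi_t$ be the policy on $\mathcal I$ assembled from the current policies of the cells.

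Let $\mathcal W$ be the set of pairs $(\lambda,w)$ with $\lambda\in\Delta_{\mathcal I}$ and $0\le w(i,a)\le\lambda(i)$ for all $(i,a)$. Define
$$f_t(\pi,\lambda,w):=\sum_{i\in\mathcal I}\Big(\langle\xi_t(i)-\pi(i),w(i)\rangle-\lambda(i)\epsilon_t(i)\Big).$$
This is affine in $\pi$ and linear in $(\lambda,w)$, and both $\mathcal K_t$ and $\mathcal W$ are compact and convex. By the minimax theorem, there are $\pi_t\in\mathcal K_t$, $(\lambda_t,w_t)\in\mathcal W$ and $\beta_t\in\mathbb R$ such that
$$f_t(\pi_t,\lambda,w)\le\beta_t\le f_t(\pi,\lambda_t,w_t)\qquad\forall\pi\in\mathcal K_t,\ (\lambda,w)\in\mathcal W.\tag{7}$$
When $\mathcal K_t$ is a polytope, they are found by linear programming. The learner chooses $\pi_t$, observes $i_t$, and tosses a fair coin.

- **Heads.** Draw $\zeta$ uniformly from $[0,1]$ and define
$$\ell'(a):=\mathbb 1[\zeta\,\xi_t(i_t,a)<\pi_t(i_t,a)]\,\ell_t(a).$$
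Play the round $(i_t,\ell')$ with the base algorithm of the cell of $i_t$, drawing its action $b$ from $\xi_t(i_t)$. If $\zeta\,\xi_t(i_t,b)<\pi_t(i_t,b)$, set $a_t:=b$. Otherwise draw $a_t$ in proportion to the positive part of $\pi_t(i_t)-\xi_t(i_t)$. The required feedback $\ell'(b)$ is available: it is $\ell_t(a_t)$ in the first case and zero in the second.
- **Tails.** Draw $a_t$ from $\pi_t(i_t)$ and ignore its loss. Draw $i$ from $\lambda_t$, and play the simulated round $(i,\,w_t(i)/\lambda_t(i))$ with the base algorithm of the cell of $i$.

On heads, action $a$ is played with probability
$$\min\{\xi_t(i_t,a),\pi_t(i_t,a)\}+\max\{0,\pi_t(i_t,a)-\xi_t(i_t,a)\}=\pi_t(i_t,a).$$
So the learner does play the policy $\pi_t$.

### F.2 Regret Bound

Define $\mathbb E_t$ and $r_t$ as in Appendix B.1. Let $(i,\ell)$ be the round played on trial $t$, and let
$$\rho_t:=\langle\xi_t(i)-\tilde\pi(i),\ell\rangle-\epsilon_t(i).$$

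Let $\tau_t$ be the total variation distance between $\xi_t(i_t)$ and $\pi_t(i_t)$. In the first inequality of (7), take $\lambda$ to be the point mass at $i_t$, and take $w(i_t)$ to be the indicator of the actions with $\xi_t(i_t,a)>\pi_t(i_t,a)$. This gives $\tau_t\le\beta_t+\epsilon_t(i_t)$.

On heads we have $\ell'\le\ell_t$, and the mean of $\langle\xi_t(i_t),\ell'\rangle$ is
$$\sum_a\min\{\xi_t(i_t,a),\pi_t(i_t,a)\}\,\ell_t(a)\ge\langle\pi_t(i_t),\ell_t\rangle-\tau_t.$$
Hence
$$\mathbb E_t[\rho_t\mid\text{heads}]\ge r_t-\tau_t-\epsilon_t(i_t)\ge r_t-\beta_t-2\epsilon_t(i_t).$$
Since $\tilde\pi\in\mathcal K_t$, the second inequality of (7) gives
$$\mathbb E_t[\rho_t\mid\text{tails}]=f_t(\tilde\pi,\lambda_t,w_t)\ge\beta_t.$$
Adding these two bounds and summing over the trials, we obtain
$$\mathbb E[R(\tilde\pi)]\le2\,\mathbb E\Big[\sum_t\rho_t\Big]+2\,\mathbb E\Big[\sum_t\epsilon_t(i_t)\Big].\tag{8}$$

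We bound the first sum phase by phase. Rounds given to an asleep cell have $\rho_t\le0$. Consider a phase of cell $\gamma$ with horizon $n$, and let $k$ be the number of copies started in it.

Condition on the history up to the start of one such copy. In each of its rounds, the instance and the loss vector are fixed before its action is drawn. The rest of the process therefore acts on it as a randomised adaptive adversary. If the copy plays fewer than $n$ rounds, we append rounds with zero loss. It follows that its conditional expected regret is at most $V_\gamma(n)$.

The copies of the phase thus have total expected regret at most $\mathbb E[k]V_\gamma(n)$. Every copy except the last plays $n$ rounds, so the tolerances subtracted during the phase total at least $\max\{k-1,0\}V_\gamma(n)$. The phase therefore contributes at most
$$\mathbb P[k\ge1]\,V_\gamma(n)$$
to $\mathbb E[\sum_t\rho_t]$, however many simulated rounds it receives.

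For (a), each cell has one phase, and $\sum_t\epsilon_t(i_t)=\sum_\gamma T_\gamma V_\gamma(n_\gamma)/n_\gamma$. Substituting into (8) gives the bound.

For (b), the phase of horizon $2^j$ begins only if $T_\gamma\ge2^j$. It contains at most $2^j$ appearances of $\gamma$, so it adds at most $V_\gamma(2^j)$ to $\sum_t\epsilon_t(i_t)$. The first appearance of $\gamma$ adds one. Substituting into (8) completes the proof. ∎
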